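\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dF}{d_{\mathrm{cF}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\DeclareMathOperator{\spn}{span}

\title{Dimension Reduction for Surfaces below the Whitney Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebbens, Lu and Munteanu reduce the dimension of $\gamma$-dimensional piecewise linear surfaces by preserving the distance between every pair of their points. Even with arbitrarily large distortion, this takes $2\gamma+1$ dimensions. We ask how many dimensions a linear map needs to preserve the continuous Fr\'echet distance itself, and show that the answer is exactly $\gamma+1$. For triangulated surfaces with $N$ pieces in total, the optimal distortion is $\tTheta(N^2)$ in dimension $\gamma+1$ and $\tTheta(N)$ in dimension $\gamma+2$. For curves, surfaces and solids ($\gamma\le 3$) we determine it in every fixed dimension $t>\gamma$, where it is $\tTheta(N^{2/(t-\gamma)})$. For large $\gamma$ this formula fails: the distortion stays at $\tTheta(N)$ all the way from $t=\gamma+2$ to $t=2\gamma-6$, because the higher homotopy groups of the $2$-sphere do not vanish. The upper bounds are attained by a Gaussian matrix, and the lower bounds hold for all linear maps, including those chosen with knowledge of the input.
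\end{abstract}

\section{Introduction}

In this paper, we study linear projections of curves and surfaces into so few dimensions that the projected objects cross themselves and each other. Some points that were far apart then get distance zero. We show that the Fr\'echet distance survives such projections, and we quantify how well.

Random projections are usually analyzed by listing the vectors on which a quantity depends and showing that all of them keep their length. For point sets this is the Johnson--Lindenstrauss lemma~\cite{JL84}, and for linear algebra it leads to subspace embeddings~\cite{Sarlos06}. Ebbens, Lu and Munteanu~\cite{ELM26} recently applied this principle to $n$ piecewise linear surfaces $[0,1]^\gamma\to\R^d$ with $m$ pieces each. They embed one subspace for each pair of pieces. This preserves the Fr\'echet distance, and many other dissimilarity measures, up to $(1\pm\eps)$ in dimension $O(\eps^{-2}(\gamma+\log(nm)))$.

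For point sets, the dimension can be lowered further at the price of polynomial distortion, down to a single line~\cite{Matousek90}. For surfaces, the argument stops earlier. The difference vectors between two pieces span up to $2\gamma+1$ dimensions, so in any smaller dimension one of them can be sent to zero. This is the familiar threshold of Whitney's generic embedding theorem~\cite{Whitney36}. It excludes the most common projections in practice, those of curves to the plane and of two-dimensional surfaces to $\R^3$.

Is this threshold a property of the Fr\'echet distance, or only of the proof? The Fr\'echet distance matches points by a homeomorphism, and it is not clear whether a homeomorphism can make use of an accidental crossing. We state our answer next, then discuss earlier work and the ideas of the proofs.

\subsection{Results}\label{sec:results}

Let $D_{\gamma,t}(N)$ be the best Fr\'echet distortion that linear maps into $\R^t$ can guarantee for families of triangulated $\gamma$-dimensional surfaces with at most $N$ pieces in total. The map may depend on the family, and the original dimension $d$ is arbitrary. For $n$ surfaces with $m$ pieces each, $N=nm$. Section~\ref{sec:prelim} contains the formal definitions.

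\begin{theorem}\label{thm:main}
Fix $\gamma,t\ge1$. The following holds for all sufficiently large $N$.
\begin{enumerate}
\item If $t\le\gamma$, then $D_{\gamma,t}(N)=\infty$.
\item If $t=\gamma+1$, then $D_{\gamma,t}(N)=\tTheta(N^2)$.
\item If $\gamma+2\le t\le\max\{\gamma+2,\,2\gamma-6\}$, then $D_{\gamma,t}(N)=\tTheta(N)$.
\item If $\gamma\le3$ and $t>\gamma$, then $D_{\gamma,t}(N)=\tTheta\big(N^{2/(t-\gamma)}\big)$.
\item If $\gamma\ge4$ and $t\ge2\gamma$, then
$\Omega\big(N^{1/(t-2\gamma+7)}\big)\le D_{\gamma,t}(N)\le\tO\big(N^{2/(t-2\gamma+3)}\big)$.
\end{enumerate}
For each family, a matrix with independent Gaussian entries attains the upper bounds with probability $1-o(1)$. The lower bounds hold without logarithmic losses.
\end{theorem}

There are thus two thresholds. At $t=\gamma+1$ the distortion becomes finite. For large $\gamma$, one more dimension makes it linear, and the next $\gamma-8$ dimensions do not change the exponent at all. The exponent starts to fall again at some $t$ between $2\gamma-5$ and $2\gamma$.

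For comparison, the argument of~\cite{ELM26}, carried out in fixed dimension, gives $\tO(N^{2/(t-2\gamma)})$ for $t>2\gamma$ and no bound otherwise. For curves in $\R^3$ this is $\tO(N^2)$, and we obtain the optimal $\tO(N)$. For two-dimensional surfaces it gives $\tO(N^2)$ in $\R^5$. We reach that distortion in $\R^3$, and the optimal $\tO(N^{2/3})$ in $\R^5$.

\subsection{Related work}\label{sec:related}

\paragraph{Projections and the Fr\'echet distance}
Driemel and Krivo\v{s}ija~\cite{DK18} project two curves with $m$ vertices in $\R^d$, $d\le 5$, to a random line. With constant probability, the \emph{discrete} Fr\'echet distance shrinks by a factor $O(m^2)$ in general and $O(cm)$ for $c$-packed curves. They also prove linear lower bounds, which apply to the continuous distance as well. Upper bounds for the continuous distance were obtained in logarithmic dimension, first with additive error~\cite{MMR19} and then with relative error~\cite{PR23}. They were extended to surfaces in~\cite{ELM26} and to terminal embeddings of curves in~\cite{MRSS26}. We are not aware of an earlier distortion bound for the Fr\'echet distance of surfaces under linear maps into at most $2\gamma$ dimensions.

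\paragraph{Embeddings in fixed dimension}
Matou\v{s}ek~\cite{Matousek90} showed that $N$ points embed into $\R^t$ with distortion $\tO(N^{2/t})$, using a random projection. Item~4 of Theorem~\ref{thm:main} says that curves, surfaces and solids behave like points that have lost $\gamma$ target dimensions. A halving of the Whitney threshold is also known in geometric measure theory. Bara\'nski, Gutman and \'Spiewak~\cite{BGS20,BGS23} show that a typical projection into more dimensions than a set has is injective outside a null set, and they study the regularity of the inverse. Such statements do not control a maximum over all points, which is what the Fr\'echet distance requires.

\subsection{Technical overview}\label{sec:overview}

\paragraph{Warm up: why $\gamma+1$ dimensions suffice}
Suppose that a homeomorphism $h$ matches the projections $S\sigma$ and $S\tau$ exactly. Then the displacement $w(x)=\sigma(x)-\tau(h(x))$ always lies in the kernel of $S$. Move $x$ parallel to an edge of its piece. While $h(x)$ stays in one piece, the \emph{change} of $w$ lies in one of finitely many subspaces of dimension at most $\gamma+1$. A random $S$ is injective on all of them, so $w$ does not change. After $\gamma$ such moves we are at a vertex. There $w$ itself lies in such a subspace and must vanish. Hence $w=0$ everywhere.

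\paragraph{Controlling the accumulated error}
For an approximate matching, errors add up over the pieces that $h(x)$ visits. We bound the sum in two ways. The first removes pieces in rounds according to their weighted degree, as in the standard decomposition of sparse graphs~\cite{BE10}, and stops each walk at a piece that was removed earlier. The second uses that $\|w\|$ must pass continuously through every value up to the true distance. A first moment computation shows that the pairs of facets cannot supply enough such values.

\paragraph{Lower bounds}
On a very wide and flat surface, a reparameterization can absorb any bounded displacement along the surface. This makes $\gamma$ target dimensions useless and gives the bound $N^{2/(t-\gamma)}$. For the long plateau we place a link in the \emph{parameter} cube. It is detected by an element of $\pi_k(\mathbb S^2)$ with $k=\gamma-3$, in the manner of Zeeman's linked spheres~\cite{Zeeman60}. The linking cannot be undone, but it can be compressed into a tiny neighborhood of any point of a $k$-dimensional cube. We arrange that the projection hides the link near one such point. This freedom makes $k$ dimensions useless, and width accounts for another $k$.

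\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. Implied constants depend only on $\gamma$ and $t$. The symbols $\tO$ and $\tTheta$ also hide powers of $\log N$. We always assume that $N$ is sufficiently large.

\paragraph{Surfaces and distortion}
Let $X=[0,1]^\gamma$. Any other $\gamma$-dimensional box can be used after rescaling. A \emph{surface} is a continuous map $\sigma\colon X\to\R^d$ together with a triangulation of $X$ on whose simplices $\sigma$ is affine. The closed $\gamma$-simplices are its \emph{pieces}. Surfaces need not be injective, and different surfaces may have different triangulations. The Fr\'echet distance~\cite{AB10} of two continuous maps on $X$ is
\[
\dF(\sigma,\tau)=\inf_h\,\max_{x\in X}\|\sigma(x)-\tau(h(x))\|,
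\]
where $h$ ranges over the orientation-preserving homeomorphisms of $X$. It is a pseudometric, and $\dF(L\sigma,L\tau)\le\|L\|\,\dF(\sigma,\tau)$ for linear $L$.

The \emph{distortion} of a linear map $L\colon\R^d\to\R^t$ on a family of surfaces is the infimum of all $D\ge1$ for which some $\rho>0$ satisfies
\begin{equation}\label{eq:distortion}
\rho\,\dF(\sigma,\tau)\le\dF(L\sigma,L\tau)\le\rho D\,\dF(\sigma,\tau)
\end{equation}
for all members $\sigma,\tau$. We obtain $D_{\gamma,t}(N)$ by taking the infimum over $L$, and then the supremum over $d$ and over all families with at most $N$ pieces in total. It is non-increasing in $t$ and non-decreasing in $N$.

\paragraph{Gaussian matrices}
Throughout, $S$ is a $t\times d$ matrix with independent standard Gaussian entries. By adding zero coordinates we may assume $d>t$. For a linear subspace $E\subseteq\R^d$, let
\[
\kappa(E)=\sup\{\|e\|/\|Se\| : e\in E,\ e\ne0\},\qquad \kappa(\{0\})=0 .
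\]
We need three standard estimates.

\begin{lemma}\label{lem:gauss}
Let $w\neq0$ be a fixed vector and $E$ a fixed subspace of $\R^d$.
\begin{enumerate}
\item[(a)] $\Pr[\|Sw\|\le\eps\|w\|]=O(\eps^t)$ for all $\eps>0$.
\item[(b)] If $\dim E\le r\le t$, then $\Pr[\kappa(E)\ge\lambda]=O(\lambda^{-(t-r+1)})$ for all $\lambda>0$.
\item[(c)] If $\dim E=O(1)$, then $\Pr[\|S|_E\|>\log N]=e^{-\Omega(\log^2N)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In an orthonormal basis of $E$, the map $S|_E$ is again a standard Gaussian matrix. Part (a) holds because the Gaussian density is bounded, and (c) follows from the tail bound for each entry. For (b), suppose that a unit vector has an image of length at most $1/\lambda$. One of its coordinates has absolute value at least $1/\sqrt r$, so the corresponding column is within distance $\sqrt r/\lambda$ of the span of the others. For each column, this distance is the norm of a standard Gaussian vector in at least $t-r+1$ dimensions. A union bound over the columns gives (b).
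\end{proof}

Apply (c) to $\spn(\sigma(P)\cup\tau(Q))$ for all pieces $P$ of $\sigma$ and $Q$ of $\tau$. As in~\cite{ELM26}, we get that with probability $1-o(1)$ all members of the family satisfy
\begin{equation}\label{eq:dilation}
\dF(S\sigma,S\tau)\le\log N\cdot\dF(\sigma,\tau).
\end{equation}
For the upper bounds it therefore remains to control contraction.

\section{Dimension reduction without injectivity}\label{sec:upper}

In this section, we fix a family with $N$ pieces and assume $t\ge\gamma+1$. Let $P$ be a piece of $\sigma$ and $Q$ a piece of another member $\tau$. The \emph{test spaces} of $(P,Q)$ are
\[
\spn\big(\sigma(v)-\tau(Q)\big)
\qquad\text{and}\qquad
\R\,\big(\sigma(v)-\sigma(v')\big)+\spn\big(\tau(Q)-\tau(Q)\big)
\]
for all vertices $v,v'$ of $P$, together with the spaces obtained by exchanging the roles of $(\sigma,P)$ and $(\tau,Q)$. There are $O(1)$ of them, and each has dimension at most $\gamma+1$. Let $K(P,Q)$ be the largest value of $\kappa$ on these spaces, and put $K(P,Q)=0$ for pieces of the same member. Then $K$ is a symmetric $N\times N$ matrix. Its entries are almost surely finite, and Lemma~\ref{lem:gauss}(b) gives
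\begin{equation}\label{eq:tail}
\Pr[K(P,Q)\ge\lambda]=O\big(\lambda^{-(t-\gamma)}\big).
\end{equation}

The \emph{displacement} of a homeomorphism $h$ is $w(x)=\sigma(x)-\tau(h(x))$. We call $h$ an \emph{$\eps$-matching} if $\|Sw(x)\|\le\eps$ for all $x$. In that case $h^{-1}$ is an $\eps$-matching from $\tau$ to $\sigma$, with the same displacements up to sign. This lets us argue by symmetry. By the choice of the test spaces, every $\eps$-matching has two properties.
\begin{enumerate}
\item[(A)] If $v$ is a vertex of $P$ and $h(v)\in Q$, then $\|w(v)\|\le\eps K(P,Q)$.
\item[(B)] If $x,x'\in P$, the vector $x-x'$ is parallel to an edge of $P$, and $h(x),h(x')\in Q$, then $\|w(x)-w(x')\|\le2\eps K(P,Q)$.
\end{enumerate}

Let $x$ lie in a simplex with vertices $v_0,\dots,v_j$. Transfer its barycentric weight at $v_1$ to $v_0$, then its weight at $v_2$, and so on. This traces a path from $x$ to $v_0$ inside the simplex, made of at most $j$ segments that are parallel to edges. We call it a \emph{staircase}.

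\subsection{Quadratic and linear distortion}

Our first bound is deterministic once $K$ is given, and it applies to every matching separately.

\begin{lemma}\label{lem:peel}
Let $\|K\|_{\mathrm{Frob}}=(\sum_{P,Q}K(P,Q)^2)^{1/2}$. Every $\eps$-matching between two members of the family satisfies
\[
\max_{x\in X}\|w(x)\|\le(4\gamma+2)(1+\log_2N)\,\|K\|_{\mathrm{Frob}}\;\eps .
\]
\end{lemma}
\begin{proof}
Let $V_0$ be the set of all $N$ pieces. Given $V_i\ne\emptyset$, put $\deg_i(P)=\sum_{Q\in V_i}K(P,Q)$ and
\[
V_{i+1}=\{P\in V_i:\deg_i(P)>2\|K\|_{\mathrm{Frob}}\}.
\]
By the Cauchy--Schwarz inequality, $\sum_{P\in V_i}\deg_i(P)\le|V_i|\,\|K\|_{\mathrm{Frob}}$. Hence $|V_{i+1}|\le|V_i|/2$, and the set is empty after at most $1+\log_2N$ rounds.

Fix an $\eps$-matching $h$ from $\sigma$ to $\tau$. Consider the points $x$ such that $x$ lies in a piece of $\sigma$ outside $V_i$, or $h(x)$ lies in a piece of $\tau$ outside $V_i$. Let $\omega_i$ be the maximum of $\|w(x)\|$ over these points, or $0$ if there are none. Since $\omega_0=0$, it suffices to prove
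\[
\omega_{i+1}\le\omega_i+(4\gamma+2)\|K\|_{\mathrm{Frob}}\,\eps .
\]

By symmetry, we only need to consider a point $x$ in a piece $P\in V_i\setminus V_{i+1}$ of $\sigma$. Follow a staircase from $x$ to a vertex of $P$. Stop at the first point $x'$ that $h$ maps into a piece of $\tau$ outside $V_i$. If such points exist, there is a first one because pieces are closed, and $\|w(x')\|\le\omega_i$. Otherwise let $x'$ be the final vertex, where $\|w(x')\|\le\eps\deg_i(P)$ by (A).

Consider one segment of the path from $x$ to $x'$. Every point on it, except possibly $x'$, is mapped into a piece $Q\in V_i$. By (B), the values of $\|w\|$ at the points mapped into a given $Q$ lie in an interval of length $2\eps K(P,Q)$. This holds however often the image of the segment returns to $Q$. By continuity, the values of $\|w\|$ on the whole segment form an interval, whose length is therefore at most $2\eps\deg_i(P)$. There are at most $\gamma$ segments, so
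\[
\|w(x)\|\le\omega_i+(2\gamma+1)\,\eps\deg_i(P)\le\omega_i+(4\gamma+2)\|K\|_{\mathrm{Frob}}\,\eps . \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper1}
With probability $1-o(1)$, the distortion of $S$ is $\tO(N^2)$ if $t=\gamma+1$, and $\tO(N)$ if $t\ge\gamma+2$.
\end{proposition}
\begin{proof}
Let $\Lambda=N^2\log N$. By \eqref{eq:tail}, all entries of $K$ are at most $\Lambda$ with probability $1-o(1)$. Moreover,
\[
\mathbb E\big[\min\{K(P,Q),\Lambda\}^2\big]\le1+\int_1^\Lambda O\big(\lambda^{1-(t-\gamma)}\big)\,d\lambda ,
\]
which is $O(\Lambda)$ for $t=\gamma+1$ and $O(\log\Lambda)$ for $t\ge\gamma+2$. By Markov's inequality, $\|K\|_{\mathrm{Frob}}$ is $\tO(N^2)$ and $\tO(N)$, respectively, with probability $1-o(1)$. An orientation-preserving $\eps$-matching exists for every $\eps>\dF(S\sigma,S\tau)$. So Lemma~\ref{lem:peel} gives $\dF(\sigma,\tau)\le O(\log N)\,\|K\|_{\mathrm{Frob}}\,\dF(S\sigma,S\tau)$. Together with \eqref{eq:dilation}, this proves the claim.
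\end{proof}

\subsection{Sublinear distortion}

In this subsection, we prove the following bound. Note that $r=\gamma+1$ for $\gamma\le3$.

\begin{proposition}\label{prop:upper2}
Let $r=\max\{\gamma+1,2\gamma-2\}$ and $t\ge r$. With probability $1-o(1)$, the distortion of $S$ is $\tO(N^{2/(t-r+1)})$.
\end{proposition}

We first show that every large displacement is close to a displacement between two facets.

\begin{lemma}\label{lem:facet}
Let $h$ be an $\eps$-matching, $x\in P$ and $h(x)\in Q$. There is a point $x'$ with $\|w(x)-w(x')\|\le2\gamma\eps K(P,Q)$ that satisfies $\|w(x')\|\le\eps K(P,Q)$, or both $x'\in\partial P$ and $h(x')\in\partial Q$.
\end{lemma}
\begin{proof}
Move $x$ parallel to an edge of $P$ until the point first lies in $\partial P$ or its image first lies in $\partial Q$. By symmetry, assume that the point now lies in a facet of $P$. Follow a staircase in this facet until the image first lies in $\partial Q$ or we reach a vertex, and call the resulting point $x'$. We have used at most $\gamma$ segments, and the point and its image have stayed in $P$ and $Q$. The claim follows from (B) and (A).
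\end{proof}

We say that an affine flat $W\subseteq\R^d$ is \emph{hit} if it contains a point $w$ with $\frac14\le\|w\|\le2$ and $\|Sw\|\le\eps$. The next lemma shows that a flat is rarely hit while a given subspace is strongly contracted. This needs an argument because the two events can be highly dependent.

\begin{lemma}\label{lem:joint}
Let $W$ be an affine flat and $E$ a linear subspace, both of dimension $r\le t$. Let $\eps\ge N^{-3}$ and $1\le\lambda\le1/(16\eps)$. Then
\[
\Pr\big[W\text{ is hit and }\max\{1,\kappa(E)\}\ge\lambda\big]=\tO\big(\eps^{t-r}/\lambda\big).
\]
\end{lemma}
\begin{proof}
Let $W_0=W-W$, and let $\theta$ be the sine of the largest principal angle between $W_0$ and $E$. Every unit vector of $E$ is within distance $2\theta$ of a unit vector of $W_0$, and some unit vector $u\in W_0$ has distance $\theta$ from $E$. Put $\mu=\max\{\theta,1/\lambda\}\le 1$ and $\ell=\log N$. Let $\mathcal E$ be the event in the statement, intersected with the event that $S$ has norm at most $\ell$ on $\spn(W\cup E)$. By Lemma~\ref{lem:gauss}(c) and $\eps\ge N^{-3}$, it suffices to bound $\Pr[\mathcal E]$.

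Suppose that $\mathcal E$ occurs, and let $w^*$ witness that $W$ is hit. There is a unit vector $e\in E$ with $\|Se\|\le\ell/\lambda$; for $\lambda=1$, any unit vector will do. Hence there is a unit vector $e'\in W_0$ with $\|Se'\|\le3\ell\mu$. Consider the points
\[
w=w^*+\alpha e'+z,\qquad|\alpha|\le\eps/\mu,\quad z\in W_0,\quad z\perp e',\quad\|z\|\le\eps .
\]
They form a set of $r$-dimensional volume $\Omega(\eps^r/\mu)$. They satisfy $\|Sw\|\le5\ell\eps$ and $\|w-w^*\|\le2\eps\lambda\le\frac18$, so they lie in $W'=\{w\in W:\frac18\le\|w\|\le3\}$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\Pr[\mathcal E]\le O(\mu\eps^{-r})\int_{W'}\Pr\big[\mathcal E\text{ and }\|Sw\|\le5\ell\eps\big]\,dw .
\end{equation}

Now fix $w\in W'$ and let $\eta(w)$ be its distance from $E$. Let $\bar E$ be the orthogonal projection of $E$ to $w^\perp$. On the event in the integrand, the projection $\bar e$ of the vector $e$ above satisfies
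\[
\|\bar e\|=\sin\angle(e,w)\ge\frac{\eta(w)}3,
\qquad
\|S\bar e\|\le\|Se\|+\frac{\|Sw\|}{\|w\|}\le\frac\ell\lambda+40\ell\eps\le\frac{4\ell}\lambda .
\]
Thus $\kappa(\bar E)\ge\lambda\eta(w)/(12\ell)$. Since $\bar E\perp w$, the variables $\kappa(\bar E)$ and $Sw$ are independent. By Lemma~\ref{lem:gauss}(a) and (b), the integrand is at most
\[
\tO(\eps^t)\cdot\min\{1,\,1/(\lambda\eta(w))\}.
\]

We claim that this minimum has integral $\tO(1/(\lambda\mu))$ over $W'$. If $\theta\le1/\lambda$, then $\lambda\mu=1$, and the claim holds because $W'$ has volume $O(1)$. Otherwise $\mu=\theta$. Parameterize a line parallel to $u$ by arc length $\alpha$. Its projection to $E^\perp$ moves with speed $\theta$, so $\eta\ge\theta|\alpha-\alpha_0|$ for some $\alpha_0$. The line meets $W'$ within an interval of length $6$, so it contributes $O(\log(2\lambda)/(\lambda\theta))$. Integrating over the parallel lines proves the claim. Now \eqref{eq:fubini} gives $\Pr[\mathcal E]=\tO(\eps^{t-r}/\lambda)$.
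\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper2}]
Define $\eps$ by $N^2\eps^{t-r+1}=(\log N)^{-b}$, for a large constant $b$. Then $\eps\ge N^{-3}$. Fix members $\sigma,\tau$ with $m$ and $m'$ pieces and positive distance. After scaling both, we have $\dF(\sigma,\tau)=1$. We show that an orientation-preserving $\eps$-matching exists with probability $\tO(mm'\eps^{t-r+1})$, where the hidden power of $\log N$ does not depend on $b$.

Consider pieces $P$ of $\sigma$ and $Q$ of $\tau$, with facets $P'$ and $Q'$. The set $\sigma(P')-\tau(Q')$ has dimension at most $2\gamma-2\le r$. For each of these $O(mm')$ choices, fix an $r$-dimensional flat $W$ containing the set, and put
\[
K_W=\max\{1,\ K(P,Q),\ \kappa(W-W)\}.
\]
All subspaces involved have dimension at most $r$. By Lemma~\ref{lem:gauss}(b), except with probability $O(mm'\eps^{t-r+1})$,
\begin{equation}\label{eq:moderate}
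K_W\le1/(16\gamma\eps)\qquad\text{for all }W .
\end{equation}
Let $Y$ be the sum of $\eps K_W$ over those $W$ that are hit and have $K_W\le1/(16\gamma\eps)$. Enlarging a subspace can only increase $\kappa$, so Lemma~\ref{lem:joint} applies to each of the $O(1)$ subspaces that define $K_W$. Summing over the powers of two $\lambda$ with $1\le\lambda\le1/(16\gamma\eps)$, we get
\begin{equation}\label{eq:EY}
\mathbb E[Y]\le\sum_W\sum_\lambda2\eps\lambda\Pr[W\text{ is hit and }K_W\ge\lambda]=\tO\big(mm'\eps^{t-r+1}\big).
\end{equation}

Suppose that \eqref{eq:moderate} holds and that $h$ is an orientation-preserving $\eps$-matching. By (A), we have $\|w\|\le\frac1{16}$ at the vertices of $\sigma$. Since $\max\|w\|\ge1$, every number in $[\frac12,1]$ equals $\|w(x)\|$ for some $x$. Apply Lemma~\ref{lem:facet} to such an $x$. Then $\|w(x)-w(x')\|\le\frac18$, so $\frac38\le\|w(x')\|\le\frac98$. This rules out the first alternative of the lemma. Hence $w(x')$ lies in one of the flats $W$ belonging to $(P,Q)$, and this flat is hit. We assign the number $\|w(x)\|$ to $W$.

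The set $\{y\in W:\|Sy\|\le\eps\}$ has diameter at most $2\eps K_W$, and $w(x)$ is within distance $2\gamma\eps K_W$ of it. So the numbers assigned to $W$ lie in an interval of length $(4\gamma+2)\eps K_W$. These intervals cover $[\frac12,1]$, which forces $Y\ge1/(8\gamma+4)$. By \eqref{eq:EY} and Markov's inequality, this has probability $\tO(mm'\eps^{t-r+1})$.

The products $mm'$ sum to at most $N^2$ over all pairs of members. For large $b$, we conclude that with probability $1-o(1)$ all pairs satisfy $\dF(S\sigma,S\tau)\ge\eps\,\dF(\sigma,\tau)$. Together with \eqref{eq:dilation}, this proves the proposition.
\end{proof}

\section{Lower bounds for linear maps}\label{sec:lower}

In this section, we construct families in $\R^{t+1}$ for which removing even one dimension is costly. We start with two tools. The first reduces arbitrary linear maps to the projections
\[
\Pi_v\colon\R^t\times\R\to\R^t,\qquad\Pi_v(y,\xi)=y-\xi v,\qquad v\in[-1,1]^t .
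\]

\begin{lemma}\label{lem:reduce}
Consider a family in $\R^{t+1}$ with $N_0$ pieces. Suppose that for every $v\in[-1,1]^t$ it has members $\sigma,\tau$ with $\dF(\sigma,\tau)\ge1$ and $\dF(\Pi_v\sigma,\Pi_v\tau)\le\eps$. Then there is a family with $O(N_0)$ pieces on which every linear map into $\R^t$ has distortion at least $1/(\eps\sqrt{t+1})$. If $\eps=0$, the distortion is infinite.
\end{lemma}
\begin{proof}
Take the images of the family under all $t+1$ cyclic shifts of the coordinates. Add the constant surfaces at the origin and at the standard basis vectors $e_1,\dots,e_{t+1}$. Let $L$ satisfy \eqref{eq:distortion}. Choose a nonzero vector in its kernel and divide it by a coordinate of largest absolute value. After a cyclic shift, it has the form $(v,1)$ with $v\in[-1,1]^t$. Then $Lx=L(\Pi_vx,0)$ for all $x$, so the pair given for $v$ shows that $0<\rho\le\eps\|L\|$. The constant surfaces show that $\rho D\ge\max_i\|Le_i\|\ge\|L\|/\sqrt{t+1}$.
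\end{proof}

The second tool says that displacements along a wide surface are almost free. Write the parameter box as $X=F\times Z$ with points $(s,z)$, where $F\subset\R^k$ and $1\le k\le t$. The box $Z$ may be a point. We identify $\R^k$ with the first $k$ coordinates of $\R^t$.

\begin{lemma}\label{lem:slide}
Let $g\colon X\to\R^t$ and $a\colon X\to\R^k$ be $\Lambda$-Lipschitz, with $a=0$ on $\partial F\times Z$. Let $R>\Lambda$ and $f(s,z)=Rs+g(s,z)$. Then $\dF(f,f+a)\le(\Lambda/R)\max\|a\|$. If $g=0$, then $\dF(f,f+a)=0$.
\end{lemma}
\begin{proof}
Extend $a$ by zero to $\R^k\times Z$. For each $z$, the map $s\mapsto s+a(s,z)/R$ is a bijection of $\R^k$ by the contraction principle, and it is the identity outside $F$. Hence $h(s,z)=(s+a(s,z)/R,\,z)$ is a homeomorphism of $X$. Scaling $a$ to zero shows that it preserves orientation. Finally, $f\circ h-(f+a)=g\circ h-g$.
\end{proof}

Both constructions use the piecewise linear bump $\beta(x)=\max\{0,1-\|x\|_\infty\}$ and a sufficiently large integer $M$. We put $R=M^2$.

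\subsection{Wide surfaces}

\begin{proposition}\label{prop:wide}
If $t\le\gamma$, then $D_{\gamma,t}(N)=\infty$. If $t>\gamma$, then $D_{\gamma,t}(N)=\Omega(N^{2/(t-\gamma)})$.
\end{proposition}
\begin{proof}
By monotonicity in $t$, we may assume $c=t-\gamma\ge0$. On $X=F=[-1,1]^\gamma$, define surfaces in $\R^\gamma\times\R^c\times\R$ by
\begin{align*}
\sigma_i(s)&=\big(Rs,\ \beta(s)\,i/M^2,\ \beta(s)\big), & i&\in\{0,\dots,M\}^c,\\
\tau_j(s)&=\big(Rs,\ \beta(s)\,j/M,\ 0\big), & j&\in\{-M,\dots,M\}^c .
\end{align*}
They have $O(M^c)$ pieces in total. The last coordinate shows that $\dF(\sigma_i,\tau_j)\ge1$.

Let $v=(v',v'')\in[-1,1]^\gamma\times[-1,1]^c$. Put $j=-\lfloor Mv''\rfloor$, rounding each coordinate, so that $v''+j/M\in[0,1/M)^c$. Choose $i$ with $\|i/M^2-v''-j/M\|_\infty\le M^{-2}$. Then, uniformly in $s$,
\[
\Pi_v\sigma_i(s)=\big(Rs-\beta(s)v',\ \beta(s)(i/M^2-v'')\big)=\Pi_v\tau_j(s)-\big(\beta(s)v',0\big)+O(M^{-2}).
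\]
Lemma~\ref{lem:slide} with $a=-\beta v'$ and $\Lambda=O(1)$ gives $\dF(\Pi_v\sigma_i,\Pi_v\tau_j)=O(M^{-2})$. If $c=0$, there is no error term and $g=0$, so the distance is zero. Now apply Lemma~\ref{lem:reduce}, with $M=\Theta(N^{1/c})$ if $c\ge1$.
\end{proof}

\subsection{Linked surfaces}

In this subsection, we prove the bound that produces the plateau.

\begin{proposition}\label{prop:linked}
If $\gamma\ge5$ and $t\ge2\gamma-6$, then $D_{\gamma,t}(N)=\Omega(N^{1/(t-2\gamma+7)})$.
\end{proposition}

We use the following theorem of Ivanov, Mikhailov and Wu, which builds on work of Curtis. As they note, the cases left by Curtis also follow from a result of Gray.

\begin{theorem}[Theorem 1 of~\cite{IMW16}]\label{thm:imw}
The homotopy group $\pi_k(\mathbb S^2)$ is nonzero for every $k\ge2$.
\end{theorem}

Let $k=\gamma-3$, $F=[-3,3]^k$ and $Z=[-6,6]^3$. The set $\Sigma=\{z\in\R^3:\|z\|_\infty=3\}$ is a $2$-sphere, with base point $o=(0,0,3)$. A \emph{strand} is a continuous map $p\colon\R^k\to\Sigma$ with $p(s)=o$ whenever $\|s\|_\infty\ge2$. It represents an element of $\pi_k(\Sigma,o)$. Let $p_0$ be the constant strand. By Theorem~\ref{thm:imw} and simplicial approximation, we can fix a piecewise linear strand $p_1$ that represents a nonzero element and equals $o$ whenever $\|s\|_\infty\ge1$.

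We encode a strand $p$ by the function $\psi_p\colon F\times Z\to[-1,1]$ given by
\[
\psi_p(s,z)=\max\Big\{\beta(z-p(s)),\ \ z_3-5,\ \ \min\{\|s\|_\infty,z_3\}-2\Big\}-\beta(z).
\]
The first term of the maximum is a ridge along the graph of $p$. The other two terms close this ridge up to a $k$-sphere. The subtracted term is a valley along $F\times\{0\}$. The next two lemmas show that the Fr\'echet distance detects whether the ridge links the valley, but not where the linking takes place.

\begin{lemma}\label{lem:far}
We have $\dF(\psi_{p_1},\psi_{p_0})\ge1$.
\end{lemma}
\begin{proof}
Let $B=F\times\{0\}$, and let $A$ be the $k$-sphere
\[
A=\{(s,p_1(s)):s\in F\}\ \cup\ \big(\partial F\times[o,2o]\big)\ \cup\ \big(F\times\{2o\}\big),
\]
where $[o,2o]$ is the segment from $o$ to $2o$. Then $\psi_{p_1}=1$ on $A$ and $\psi_{p_1}=-1$ on $B$. Let $H$ be the box $\{(s,z)\in X:z_3\ge2\}$. We have $\psi_{p_0}\ge0$ on $H$ and $\psi_{p_0}\le0$ outside $H$.

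Suppose that a homeomorphism $h$ satisfies $|\psi_{p_1}-\psi_{p_0}\circ h|<1$ everywhere. Then $\psi_{p_0}$ is positive on $h(A)$ and negative on $h(B)$, so
\[
A\subseteq h^{-1}(H)\subseteq X\setminus B .
\]
The map $(s,z)\mapsto3z/\|z\|_\infty$ is continuous from $X\setminus B$ to $\Sigma$. Since $h^{-1}(H)$ is contractible, its restriction to $A$ is null-homotopic. But this restriction equals $p_1(s)$ on the graph of $p_1$, and it equals $o$ on the complementary disk of $A$. It therefore represents a nonzero element of $\pi_k(\Sigma,o)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:move}
If $p$ and $p'$ are homotopic through strands, then there is an orientation-preserving homeomorphism of the form $h(s,z)=(s,h_s(z))$ with $\psi_{p'}\circ h=\psi_p$.
\end{lemma}
\begin{proof}
By cutting the homotopy into finitely many steps and composing, we may assume $\|p(s)-p'(s)\|_\infty\le\frac12$ for all $s$. Let $\chi(z)=\min\{1,\max\{0,2-\|z\|_\infty\}\}$ and
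\[
h_s(z)=z+\chi(z-p(s))\,\big(p'(s)-p(s)\big).
\]
The added term is $\frac12$-Lipschitz in $z$ for the maximum norm, so $h_s$ is an orientation-preserving homeomorphism of $\R^3$. It is the identity outside the shell $\{1<\|z\|_\infty<5\}$, and thus maps the shell onto itself. Hence $h$ is an orientation-preserving homeomorphism of $X$.

If $\|s\|_\infty\ge2$, then $p(s)=p'(s)$ and there is nothing to check. Otherwise the third term of the maximum is negative and can be ignored. The map $h_s$ translates the cube of radius $1$ around $p(s)$ onto the cube of radius $1$ around $p'(s)$. As it is bijective, $\beta(h_s(z)-p'(s))=\beta(z-p(s))$ for all $z$. It also preserves $\beta(z)$ and $\max\{0,z_3-5\}$, since both vanish on the shell.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linked}]
We first define the surfaces, and then show that every $\Pi_v$ brings two of them close together.

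Write $\R^{t+1}=\R^k\times\R^k\times\R^{t-2k}\times\R$. For a strand $p$ and a grid point $y\in\frac1M\Z^{t-2k}\cap[-1,1]^{t-2k}$, define
\[
f_{p,y}(s,z)=\big(Rs,\ \ \psi_p(s,z)\,s,\ \ \psi_p(s,z)\,y,\ \ \psi_p(s,z)\big).
\]
The second block is not piecewise linear, so we approximate it. For $j\in\{0,1\}$, fix a triangulation of $X$, independent of $M$, on whose simplices $\psi_{p_j}$ is affine. Cut it along the level sets $\psi_{p_j}\in\frac1M\Z$. This gives a complex of $O(M)$ convex cells with at most $\gamma+3$ facets each, so its barycentric subdivision has $O(M)$ simplices. Let $\sigma_{j,y}$ be the surface that agrees with $f_{p_j,y}$ at the vertices of this subdivision.

On each piece, $\psi_{p_j}$ is within $1/M$ of a constant $\xi$. Hence the second block and its interpolant are both within $O(1/M)$ of the affine map $\xi s$. The other blocks are reproduced exactly. It follows that
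\begin{equation}\label{eq:approx}
\max_X\|\sigma_{j,y}-f_{p_j,y}\|=O(1/M).
\end{equation}
The last coordinate of $\sigma_{j,y}$ is $\psi_{p_j}$, so $\dF(\sigma_{1,y},\sigma_{0,y})\ge1$ by Lemma~\ref{lem:far}. The family of all $\sigma_{j,y}$ has $O(M^{t-2k+1})$ pieces.

Now let $v=(v',s^*,v'')\in[-1,1]^k\times[-1,1]^k\times[-1,1]^{t-2k}$, and choose $y$ with $\|y-v''\|_\infty\le1/M$. We compress the linking to the point $s^*$ by setting
\[
p^*(s)=p_1\big(M(s-s^*)\big).
\]
Shrinking and then translating gives a homotopy through strands from $p_1$ to $p^*$. The homeomorphism of Lemma~\ref{lem:move} leaves $s$ unchanged, and therefore
\begin{equation}\label{eq:zero}
\dF(f_{p_1,y},f_{p^*,y})=0 .
\end{equation}
The function $\Delta=\psi_{p^*}-\psi_{p_0}$ satisfies $|\Delta|\le2$, is $O(M)$-Lipschitz, and vanishes unless $\|s-s^*\|_\infty<1/M$. We have
\[
\Pi_vf_{p^*,y}-\Pi_vf_{p_0,y}=\big(-\Delta\cdot v',\ \ \Delta\cdot(s-s^*),\ \ \Delta\cdot(y-v'')\big).
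\]
The second and third blocks are $O(1/M)$ everywhere. For the first block, we apply Lemma~\ref{lem:slide} to $f=\Pi_vf_{p_0,y}$ and $a=-\Delta\cdot v'$. Here $g=f-Rs$ is $O(1)$-Lipschitz, so we can take $\Lambda=O(M)$, and the cost is $O(M/R)=O(1/M)$. Combining this with \eqref{eq:approx}, \eqref{eq:zero} and $\|\Pi_v\|=O(1)$, we obtain
\[
\dF(\Pi_v\sigma_{1,y},\Pi_v\sigma_{0,y})=O(1/M).
\]
By Lemma~\ref{lem:reduce}, some family with $O(M^{t-2k+1})$ pieces forces distortion $\Omega(M)$. Since $t-2k+1=t-2\gamma+7$, the proposition follows.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item~1 is part of Proposition~\ref{prop:wide}. The upper bounds in Items~2 and~3 are Proposition~\ref{prop:upper1}. Those in Items~4 and~5 are Proposition~\ref{prop:upper2}, with $r=\gamma+1$ and $r=2\gamma-2$, respectively.

Proposition~\ref{prop:wide} gives the lower bounds in Items~2 and~4, and in Item~3 for $t=\gamma+2$. In the remaining cases of Item~3 we have $t\le 2\gamma-6$, so $D_{\gamma,t}(N)\ge D_{\gamma,2\gamma-6}(N)=\Omega(N)$ by Proposition~\ref{prop:linked}. The lower bound in Item~5 is Proposition~\ref{prop:linked} for $\gamma\ge5$. For $\gamma=4$ it follows from Proposition~\ref{prop:wide}, because $2/(t-4)\ge1/(t-1)$.
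\end{proof}

\section{Further Considerations}

\paragraph{Other dissimilarity measures}
The framework of~\cite{ELM26} treats all measures of the form
\[
\inf_{(\phi,\phi')\in\mathcal T}\Big(\int_X\|\sigma(\phi(x))-\tau(\phi'(x))\|^q\,d\nu(x)\Big)^{1/q}
\]
at once. In that generality, $2\gamma+1$ dimensions are necessary. Let $\nu$ be a unit point mass in the interior of $X$, and let $\mathcal T$ consist of all pairs of orientation-preserving homeomorphisms. The measure is then the smallest distance between the two images. The surfaces $s\mapsto(s,0,1)$ and $s\mapsto(0,s,0)$ from $[-1,1]^\gamma$ to $\R^\gamma\times\R^\gamma\times\R$ are at distance $1$, and their images under every $\Pi_v$ intersect. By the proof of Lemma~\ref{lem:reduce}, linear maps into $\R^{2\gamma}$ cannot guarantee finite distortion. So the measures that share one bound in~\cite{ELM26} have different thresholds in low dimension.

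\paragraph{Limitations}
Our results concern fixed $\gamma$ and $t$, and they do not change the $(1\pm\eps)$ bound of~\cite{ELM26}. We count simplices, so the more general polyhedral pieces allowed there have to be triangulated first. Our bounds are stated in terms of the total size $N$. The plateau already occurs for $O(1)$ surfaces, since the grid in Proposition~\ref{prop:linked} is a single point when $t=2\gamma-6$. Proposition~\ref{prop:wide}, however, uses many small surfaces when $t>\gamma$, and its exponent need not be the right one for a single pair.

\section{Conclusion}

A linear map can preserve the Fr\'echet distance of $\gamma$-dimensional surfaces with polynomial distortion in $\gamma+1$ dimensions, although it is far from injective there, and fewer dimensions do not suffice. We have determined the optimal exponent for $\gamma\le3$ in every fixed target dimension, and for all $\gamma$ when $t\le\max\{\gamma+2,2\gamma-6\}$. For $\gamma\ge4$ and larger $t$, our upper and lower exponents differ by at most a constant factor, and the exact value remains open. In particular, the formula $2/(t-\gamma)$ holds for all $t>\gamma$ when $\gamma\le3$ and fails for some $t$ when $\gamma\ge9$. It would be interesting to know the first $\gamma$ for which it fails.

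\end{document}
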